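# ON THE NUMBER OF VARIABLES IN VARIATIONAL FORMULAS FOR THE NUCLEAR NORM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nuclear norm of a real $n\times m$ matrix, $m\ge n$, is obtained by minimizing a matrix support functional plus a trace term over $n(n+1)/2$ auxiliary variables. We show that this number is asymptotically optimal among semidefinite representations of subexponential size: every exact representation by a linear matrix inequality of size $N$ has at least $n(n+1)/2-2n\log_2(2nN^2)$ auxiliary variables. Conversely, a new variational formula saves $r(n-r)$ variables at size $m^{O(r)}$, for $1\le r\le n/2$. For square matrices, the number of variables that can be saved is thereby determined up to a factor $O(\log n)$ whenever $n^4\le N\le 2^n$. A lower bound for approximate representations is also given.

## 1 Introduction

A common way to handle the nuclear norm $\|X\|_*$ of $X\in\mathbb R^{n\times m}$, $m\ge n\ge2$, is through the identity

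$$\|X\|_*=\min_{V\in\mathbb S^n}\ \tfrac12\operatorname{tr}V+\gamma(X,V),\qquad \gamma(X,V):=\sup_Y\left\{\langle X,Y\rangle-\tfrac12\langle V,YY^T\rangle\right\}.\tag{1}$$

Here $\gamma$ is the generalized matrix-fractional function. It equals $\frac12\operatorname{tr}(X^TV^\dagger X)$ if $V\succeq0$ and $\operatorname{rge}X\subset\operatorname{rge}V$, and $+\infty$ otherwise. Burke and Hoheisel [1] derive (1), which also appears in [7], from their analysis of the support functionals $\sigma_{\mathcal D(A,B)}$ of the sets $\mathcal D(A,B)=\{(Y,-\frac12YY^T)\mid AY=B\}$. The price of (1) is the matrix $V$, which carries

$$\tau(n):=n(n+1)/2$$

new variables. We ask how far this price can be lowered, by other choices of $(A,B)$, by sums of such functionals, or by any semidefinite formulation.

For an affine map $L:\mathbb R^{n\times m}\times\mathbb R^d\to\mathbb S^N$, put

$$C_L:=\{X\mid \exists z\in\mathbb R^d:\ L(X,z)\succeq0\}.$$

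We call $L$ an *$(N,d)$-lift* of $\mathbb B:=\{X\mid\|X\|_*\le1\}$ if $\operatorname{cl}C_L=\mathbb B$. Systems of matrix inequalities are included as block diagonal maps. No symmetry, strict feasibility or attainment is assumed. Formula (1) gives an $(nm+1,\tau(n))$-lift (see Section 5.1). Our main result (Theorem 4.2) is that every $(N,d)$-lift satisfies

$$d\ \ge\ \tau(n)-2n\log_2(2nN^2).\tag{2}$$

Since $C_L$ is bounded, $L$ is injective in $X$, so $n\le N$ and the error term is $O(n\log N)$. Thus the count in (1) is optimal, including its leading constant, among all lifts of size $2^{o(n)}$. On the other hand, a saving of lower order is possible. For $1\le r\le n/2$, the weight $V$ can be taken block diagonal with blocks of orders $r$ and $n-r$, at size $m^{O(r)}$ (Theorem 4.3).

The closest earlier work concerns $d=0$ and $m=n$. Sanyal, Sottile and Sturmfels [10] showed that $\mathbb B$ is a spectrahedron. Saunderson, Parrilo and Willsky [11] proved that the least size of such a description is $2^n$. At the other end, Fazel's lift [5] has size $2n$ and about $n^2$ auxiliary variables. General lower bounds for lifts, such as [4, 6, 9], concern the size $N$. We know of no published quadratic lower bound on $d$ for the nuclear norm.

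Section 2 collects background material. Section 3 contains the main argument, a dimension estimate for linear spaces of factorizations of orthogonal matrices. In Section 4 we attach such a space to every lift, deduce (2), and give the new formula. Section 5 treats formulas built from the functionals $\sigma_{\mathcal D(A,B)}$, as well as approximate lifts.

*Notation:* All spaces are real, Euclidean and finite dimensional, and matrix spaces carry the Frobenius inner product. We write $\mathbb S(E)$ for the self-adjoint operators on $E$, and $\mathbb S^n:=\mathbb S(\mathbb R^n)$. The set of linear isometries from $F$ onto $E$ is $O(F,E)$. The *compression* of $U\in\mathbb S(E)$ to a subspace is the operator representing the restriction of its quadratic form.

## 2 Preliminaries

### 2.1 Tools from semialgebraic geometry and semidefinite programming

We use the following standard facts [2]. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic map on a smooth real algebraic manifold is $C^2$ on a dense open subset. A semialgebraic subset of such a manifold is nowhere dense unless it has an interior point.

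The next lemma is a version of the duality argument behind the factorization theorem of [6].

**Lemma 2.1.** *Suppose that $\mathbb B$ has an $(N,d)$-lift. Then, without increasing $N$ or $d$, one can find an affine map $L:\mathbb R^{n\times n}\times\mathbb R^d\to\mathbb S^N$ such that:*

a) *whenever $\|X\|_*\le1$, there is $z$ with $L(X,z)\succeq0$;*

b) *for every orthogonal $Q$ there is $Z_Q\succeq0$ with $\langle Z_Q,L(X,z)\rangle=1-\langle Q,X\rangle$ for all $(X,z)$.*

*Proof.* The convex set $C_L$ contains $\operatorname{int}\mathbb B$, so setting $m-n$ columns to zero reduces us to $m=n$. The affine hull of $\{L\succeq0\}$ projects onto $\mathbb R^{n\times n}$. We parametrize it by $X$ and at most $d$ further variables, and compress $L$ to its range at a relative interior point of $\{L\succeq 0\}$. The lift is now strictly feasible. As $\sup_{X\in\mathbb B}\langle Q,X\rangle=1$, semidefinite duality gives b).

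Next compress $L$ to the sum of the ranges of all $Z_Q$. This preserves b) and all feasible points, and some finite sum $\bar Z$ of the $Z_Q$ becomes positive definite. Given $X\in\mathbb B$, take feasible points $(X_j,z_j)$ with $X_j\to X$. By b), the numbers $\langle\bar Z,L(X_j,z_j)\rangle$ are bounded. Hence $L(X_j,z_j)$ has a positive semidefinite cluster point, which lies in the affine space $L(X,\mathbb R^d)$. □

### 2.2 Tools from matrix analysis

**Lemma 2.2.** *Let $U(s)\in\mathbb S(E)$ be a $C^1$ curve whose number of distinct eigenvalues is constant near $s=0$. Then these eigenvalues $\lambda_i(s)$ are $C^1$ near $0$, and the compression of $\dot U(0)$ to the eigenspace of $\lambda_i(0)$ is $\dot\lambda_i(0)I$.*

*Proof.* No eigenvalue splits near $0$. So the spectral projections $P_i(s)$ are $C^1$, and so is $\lambda_i=\operatorname{tr}(UP_i)/\operatorname{rank}P_i$. Differentiate $UP_i=\lambda_iP_i$ and multiply by $P_i$ on the left. □

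## 3 Spaces of factorizations of orthogonal matrices

Fix $M\in\mathbb N$, and let $E$ and $F$ have dimension $n\ge1$. Let $\mathcal G$ be a linear space of pairs $(G,H)$ of linear maps $G:E\to\mathbb R^M$, $H:F\to\mathbb R^M$. For $Q\in O(F,E)$, set

$$\mathcal G(Q):=\{(G,H)\in\mathcal G\mid H=GQ\}.$$

A pair in $\mathcal G(Q)$ is *conformal* if $G^TG$ is a multiple of $I$. A nonzero conformal pair gives, after scaling, a factorization $Q=G^TH$ through two isometric embeddings.

We call $\mathcal G$ a *factor space of order $n$ and multiplicity at least $\mu\ge1$* if every $\mathcal G(Q)$ contains a $\mu$-dimensional subspace of conformal pairs. Evaluation of $G$ at a nonzero vector is injective on such a subspace, so $\mu\le M$. The *Gram space* and the *defect* of $\mathcal G$ are

$$\mathcal U(\mathcal G):=\operatorname{span}\{(G^TG,H^TH)\mid(G,H)\in\mathcal G\},\qquad \delta(\mathcal G):=\tau(n)+1-\dim\mathcal U(\mathcal G).$$

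Our goal is an upper bound on the defect. Define

$$\Delta_Q:\mathcal U(\mathcal G)\to\mathbb S(E),\qquad \Delta_Q(U,W):=U-QWQ^T.$$

The kernel of $\Delta_Q$ contains $(I,I)$. We say that $\mathcal G$ is *rigid at $Q$* if the kernel is spanned by $(I,I)$. In that case every element of $\mathcal G(Q)$ is conformal.

A *block system* consists of mutually orthogonal subspaces $E_i\subset E$ and mutually orthogonal subspaces $F_i\subset F$ with $\dim E_i=\dim F_i$. They need not span $E$ and $F$. Its *scalar space* is

$$\mathcal S:=\{(U,W)\in\mathcal U(\mathcal G)\mid \text{for each } i,\ U \text{ and } W \text{ compress to the same scalar on } E_i \text{ and } F_i\}.$$

Suppose isometries $Q_j\in O(F_j,E_j)$ are given for some, possibly none, of the indices $j\neq i$. Take the pairs in $\mathcal G$ with $H=GQ_j$ on each of these $F_j$, and restrict them to $(E_i,F_i)$. We call the resulting space a *section* of $\mathcal G$.

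Sections of positive order inherit multiplicity at least $\mu$. Indeed, any element of $O(F_i,E_i)$ extends, together with the $Q_j$, to an element of $O(F,E)$, and a nonzero conformal pair has a nonzero conformal restriction. In particular, for $n\geq2$ the restriction $\mathcal G'$ of $\mathcal G$ to a pair of hyperplanes is a factor space. Since $\dim\mathcal U(\mathcal G')\le\dim\mathcal U(\mathcal G)$,

$$\delta(\mathcal G)\le n+\delta(\mathcal G').\tag{3}$$

**Lemma 3.1 (Splitting).** *Let $\mathcal G$ be a factor space of order $n$, and let $\mathcal O\subset O(F,E)$ be nonempty and open. There are $Q\in\mathcal O$ and an orthogonal decomposition $E=\bigoplus_iE_i$ with the following property. Put $F_i:=Q^TE_i$ and $Q_i:=Q|_{F_i}$, and let $\mathcal G_i$ be the section on $(E_i,F_i)$ defined by all $Q_j$, $j\ne i$. Then $\mathcal G_i$ is rigid at $Q_i$, and*

$$\delta(\mathcal G)\le\tau(n)-\operatorname{rank}\Delta_Q\le\sum_i\delta(\mathcal G_i).\tag{4}$$

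*Proof.* Shrink $\mathcal O$ so that $\operatorname{rank}\Delta_Q$ is constant on it. Among all triples $(Q,U,W)$ with $Q\in\mathcal O$ and $(U,W)\in\ker\Delta_Q$, choose one for which $U$ has the largest number of distinct eigenvalues. Let the $E_i$ be the eigenspaces of $U$. Then the $F_i$ are those of $W$. Let $\mathcal S$ be the scalar space of this block system.

Along any $C^1$ curve of such triples through the chosen one, $U(s)$ and $W(s)$ have the same spectrum. By maximality, the number of distinct eigenvalues is constant near $0$. Lemma 2.2 therefore gives $(\dot U,\dot W)\in\mathcal S$. Curves with $Q$ fixed show that

$$\ker\Delta_Q\subset\mathcal S.\tag{5}$$

By constancy of the rank, there is also such a curve with $Q(s)=e^{s\Omega}Q$, for every skew-adjoint $\Omega$. Differentiating $U(s)=Q(s)W(s)Q(s)^T$ gives $\Delta_Q(\dot U,\dot W)=\Omega U-U\Omega$. These commutators fill the space $\mathcal N\subset\mathbb S(E)$ of operators whose diagonal blocks vanish. Thus

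$$\mathcal N\subset\Delta_Q\mathcal S.\tag{6}$$

Every element $(U_i,W_i)$ of $\mathcal U(\mathcal G_i)$ is the compression of some $(U',W')\in\mathcal U(\mathcal G)$ for which all diagonal blocks of $\Delta_Q(U',W')$ other than the $i$th vanish. The $i$th block is $\Delta_{Q_i}(U_i,W_i)$. If it vanishes too, then (5) and (6) give $(U',W')\in\mathcal S$, so $(U_i,W_i)$ is a multiple of $(I,I)$. This proves rigidity. The same description, together with (6), yields

$$\operatorname{rank}\Delta_Q\ge\dim\mathcal N+\sum_i\big(\dim\mathcal U(\mathcal G_i)-1\big).$$

This is the second inequality in (4). The first holds because $(I,I)\in\ker\Delta_Q$. □

**Lemma 3.2.** *Let $\mathcal G$ be a factor space of order $n\ge2$ that is rigid at $Q_0$. Suppose that $\dim\mathcal G(Q)\ge\nu$ for all $Q$ near $Q_0$. Then the restriction of $\mathcal G$ to any pair of hyperplanes has multiplicity at least $\nu$.*

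*Proof.* Let $\mathcal O$ be the connected component of $O(F,E)$ containing $Q_0$. The condition $\dim\mathcal G(Q)\ge\nu$ says that certain minors vanish. They are analytic in $Q$, so the condition holds throughout $\mathcal O$. Rigidity is expressed by the nonvanishing of a minor, so it holds on a dense subset of $\mathcal O$. On that subset, $\mathcal G(Q)$ contains a $\nu$-dimensional space of conformal pairs. By compactness of the Grassmannian, the same is true for every $Q\in\mathcal O$. Finally, an isometry between hyperplanes has an extension in each of the two components of $O(F,E)$. □

Put $\varphi(0,\mu):=0$ and

$$\varphi(n,\mu):=n\left(1+2\log_2\frac{Mn}{\mu}\right)\qquad(n\ge1).$$

This function is superadditive in $n$.

**Lemma 3.3.** *Let $\mathcal G$ have multiplicity at least $\mu$. Consider a block system with dimensions $n_i\geq 0$ and scalar space $\mathcal S$. Assume that every factor space of order $k\le\max_in_i$ and multiplicity at least $\mu$ has defect at most $\varphi(k,\mu)$. Then*

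$$\dim\mathcal U(\mathcal G)\ge\dim\mathcal S+\sum_i\big(\tau(n_i)-\varphi(n_i,\mu)\big).$$

*Proof.* Discard blocks of dimension zero. We choose $Q_i\in O(F_i,E_i)$ in succession. Let $\mathcal G_i$ be the section on $(E_i,F_i)$ defined by the $Q_j$ with $j<i$. By Lemma 3.1, the hypothesis and superadditivity, there is $Q_i$ such that $\Delta_{Q_i}$ has rank at least $\tau(n_i)-\varphi(n_i,\mu)$ on $\mathcal U(\mathcal G_i)$.

Consider the map $\mathcal U(\mathcal G)\to\bigoplus_i\mathbb S(E_i)$ that compresses to each block and applies $\Delta_{Q_i}$. It vanishes on $\mathcal S$. For each $i$, its image contains elements whose first $i-1$ components vanish and whose $i$th component is arbitrary in $\Delta_{Q_i}\mathcal U(\mathcal G_i)$. So its rank is at least the sum of the individual ranks. □

We can now prove the dimension estimate. On removing one dimension, one of three things happens: the space splits into small blocks, the multiplicity doubles, or $\mathcal G$ contains a family of pairs with large kernels. In the last case, the derivatives of that family supply the required part of the Gram space. The doubling is modeled on the familiar growth of the dimension of Clifford modules.

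**Theorem 3.4.** *A factor space of order $n$ and multiplicity at least $\mu$ satisfies $\delta(\mathcal G)\le\varphi(n,\mu)$.*

*Proof.* We use induction on $n$, for all $\mu$ at once. If $n=1$, then $\delta(\mathcal G)\le1\le\varphi(1,\mu)$. Let $n\ge2$ and $\lambda:=\varphi(n,\mu)/n\ge3$. Note that

$$\begin{aligned}&\varphi(j,\mu)\le j\lambda\quad\text{and}\quad\varphi(j,2\mu)\le j(\lambda-2)&&(j\le n),\\&\varphi(j,\mu)\le j(\lambda-2)&&(j\le n/2).\end{aligned}\tag{7}$$

For $Q\in O(F,E)$ and a unit vector $v\in F$, set

$$\mathcal G(Q,v):=\{(G,H)\in\mathcal G\mid H=GQ\text{ on }v^\perp\}.$$

Let $\mathcal A$ be the semialgebraic set of those $(Q,v)$ for which $\mathcal G(Q,v)$ contains a nonzero pair with $\dim(\ker H\cap v^\perp)\ge n/2$.

**Case 1: $\mathcal A$ has empty interior.** Choose $(Q_0,v)\notin\operatorname{cl}\mathcal A$ and put $u:=Q_0v$. For $R\in O(v^\perp,u^\perp)$, let $R^\pm$ be the extension of $R$ with $R^\pm v=\pm u$. There is a nonempty open set $\mathcal O\subset O(v^\perp,u^\perp)$ on which $(R^+,v)\notin\mathcal A$.

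Apply Lemma 3.1 to $\mathcal O$ and the restriction of $\mathcal G$ to $(u^\perp,v^\perp)$. We obtain $Q\in\mathcal O$ and sections $\mathcal G_i$ of orders $n_1\ge n_2\ge\cdots$, with $\sum_in_i=n-1$. By (3) and (4),

$$\delta(\mathcal G)\le n+\sum_i\delta(\mathcal G_i).$$

If $n_1\le n/2$, induction and (7) give $\delta(\mathcal G)\le n+(n-1)(\lambda-2)\le n\lambda$.

Suppose that $n_1>n/2$, so that $n_1\ge2$. For $R_1\in O(F_1,E_1)$ near $Q_1$, the map $R:=R_1\oplus Q_2\oplus Q_3\oplus\cdots$ lies in $\mathcal O$. Take $\mu$-dimensional spaces $\mathcal C^\pm\subset\mathcal G(R^\pm)$ of conformal pairs. A pair in both satisfies $Hv=Gu=-Gu$, so it is zero by conformality. Hence $\mathcal C^++\mathcal C^-$ is a $2\mu$-dimensional subspace of $\mathcal G(R^+,v)$.

Restriction to $(E_1,F_1)$ maps this subspace into $\mathcal G_1(R_1)$. It is injective, because $(R^+,v)\notin\mathcal A$ and $n_1>n/2$. Thus $\dim\mathcal G_1(R_1)\ge2\mu$ for all $R_1$ near $Q_1$. Lemma 3.2, (3) and induction give

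$$\delta(\mathcal G_1)\le n_1+\varphi(n_1-1,2\mu).$$

All other blocks have order less than $n/2$. By induction and (7),

$$\delta(\mathcal G)\le n+n_1+(n-2)(\lambda-2)\le n\lambda+3-2\lambda\le n\lambda.$$

**Case 2: $\mathcal A$ has an interior point.** Select a pair $(G,H)$ as in the definition of $\mathcal A$, depending semialgebraically on $(Q,v)$. Write $u:=Qv$, $U:=G^TG$ and $W:=H^TH$. Pass to an open set on which the selection is $C^1$ and the following are constant: the ranks of $G$ and $H$, the rank $k$ of $G|_{u^\perp}$, and the number of distinct eigenvalues of the compression of $W$ to $v^\perp$.

Interchanging $E$ and $F$ if necessary, assume that $k':=\operatorname{rank}G\ge\operatorname{rank}H$. Then

$$k'\in\{k,k+1\},\qquad k\le n/2-1,\qquad 1\le k'\le n/2.$$

Fix $(Q,v)$ in this open set, and let $\Pi$ be the orthogonal projection onto $u^\perp$. Decompose

$$u^\perp=K\oplus E_1\oplus\dots\oplus E_p,$$

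where $K:=\ker G\cap u^\perp$ and the $E_i$ are the eigenspaces of $\Pi U\Pi$ for its positive eigenvalues. Put $F_i:=Q^TE_i$ and $n_i:=\dim E_i$. Then $\sum_in_i=k$ and $\dim K=n-1-k$.

Let $\mathcal K$ be the space of skew-adjoint operators $\Omega$ on $E$ that satisfy $\Omega u=0$ if $k'=k$, and $\Omega u\in K$ if $k'=k+1$. Differentiating the selection along $(e^{s\Omega}Q,v)$ at $s=0$ defines a linear map

$$T:\mathcal K\to\mathcal U(\mathcal G),\qquad T\Omega:=(\dot U,\dot W).$$

Along this curve, $\Pi e^{-s\Omega}U(s)e^{s\Omega}\Pi=\Pi QW(s)Q^T\Pi$. Hence

$$\Pi(\dot U+U\Omega-\Omega U)\Pi=\Pi Q\dot WQ^T\Pi.\tag{8}$$

We establish three properties of $T$.

i) *The compressions of $\dot U$ to $\ker G$ and of $\dot W$ to $\ker H$ vanish.* This follows from $\dot U=\dot G^TG+G^T\dot G$ and the analogous formula for $\dot W$.

ii) *$\dot U$ and $\dot W$ compress to the same scalar on $E_i$ and $F_i$.* The compression of $\dot W$ to $F_i$ is scalar, by Lemma 2.2 applied on $v^\perp$. Since $\Omega u\perp E_i$, we have $\Omega E_i\subset u^\perp$. As $E_i$ is an eigenspace of $\Pi U\Pi$, it follows that $U\Omega-\Omega U$ compresses to zero on $E_i$. Now use (8).

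iii) $\operatorname{rank}T\ge k'(n-1-k)+\sum_{i<j}n_in_j$. Let $T\Omega=0$. We first show that $\Omega u=0$, which needs proof only if $k'=k+1$. In that case $\ker G(s)\subset(e^{s\Omega}u)^\perp$, by comparison of dimensions. Thus $e^{s\Omega}u=U(s)y(s)$, where $y(s):=U(s)^\dagger e^{s\Omega}u$ is $C^1$ because the rank is constant. Differentiation gives $\Omega u=U\dot y\in K^\perp$. Since also $\Omega u\in K$, we get $\Omega u=0$.

By (8), $\Omega$ now commutes with $\Pi U\Pi$, so it preserves $K,E_1,\dots,E_p$. The elements of $\mathcal K$ that kill $u$ and preserve these subspaces have codimension

$$(k'-k)(n-1-k)+k(n-1-k)+\sum_{i<j}n_in_j.$$

This proves iii).

Next we build a block system. Let $E_0':=\ker G$, and choose $F_0'$ of the same dimension $n-k'$ with $Q^TK\subset F_0'\subset\ker H$. These spaces contain $K$ and $Q^TK$, respectively, with codimension at most one. For $i\geq1$ we can therefore choose

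$$E_i'\subset E_i\cap(E_0')^\perp,\qquad F_i'\subset F_i\cap(F_0')^\perp,$$

both of dimension $n_i-1$. By i) and ii), the scalar space of the block system $(E_i',F_i')_{i=0}^p$ contains $\operatorname{rge}T$. It also contains $(I,I)$, which is not in $\operatorname{rge}T$ by i).

All blocks have dimension less than $n$, so Lemma 3.3 applies. Using iii) and the identity $\sum_{i<j}n_in_j+\sum_i\tau(n_i-1)=k(k-1)/2$, we obtain

$$\delta(\mathcal G)\le\Big[\tau(n)-\tau(n-k')-k'(n-1-k)-\tfrac{k(k-1)}2\Big]+\varphi(n-k',\mu)+\sum_{i=1}^p\varphi(n_i-1,\mu).$$

The bracket equals $k+k'$ for both possible values of $k'$. Hence, by (7),

$$\delta(\mathcal G)\le k+k'+(n-k')\lambda+k(\lambda-2)=n\lambda-(k'-k)(\lambda-1)\le n\lambda.\qquad\square$$

## 4 Lifts of the nuclear norm ball

To pass from a lift to a factor space, we expand a semialgebraic square root at a smooth point. This device comes from the nonrepresentability proofs of Scheiderer [12] and Fawzi [3]. Here we use it to keep track of the number of variables.

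**Proposition 4.1.** *If $\mathbb B$ has an $(N,d)$-lift, then there is a factor space $\mathcal G$ of order $n-1$ with $M\le N^2$ and $\dim\mathcal U(\mathcal G)\le d+1$.*

*Proof.* Take $L$ as in Lemma 2.1. For unit vectors $u,v\in\mathbb R^n$, choose $z(u,v)$ semialgebraically with $L(uv^T,z(u,v))\succeq0$. Let $R(u,v)$ be the positive semidefinite square root of this matrix. Both $z$ and $R$ are $C^2$ near some point. After orthogonal changes of row and column coordinates, we may take that point to be $(e_n,e_n)$. Use local coordinates $x,y\in\mathbb R^{n-1}$ given by

$$u=\big(x,\sqrt{1-\|x\|^2}\big),\qquad v=\big(y,\sqrt{1-\|y\|^2}\big).$$

For $Y\in\mathbb R^{N\times N}$ with $R(0,0)Y=0$, define linear maps into $\mathbb R^{N\times N}$ by

$$G_Yx:=\sqrt2\,\big(\partial_xR(0,0)[x]\big)Y,\qquad H_Yy:=-\sqrt2\,\big(\partial_yR(0,0)[y]\big)Y.$$

The pairs $(G_Y,H_Y)$ form a linear space $\mathcal G$, and

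$$f_Y(x,y):=\langle YY^T,L(uv^T,z(u,v))\rangle=\|R(x,y)Y\|_F^2=\tfrac12\|G_Yx-H_Yy\|_F^2+o(\|(x,y)\|^2).\tag{9}$$

Given an orthogonal matrix $Q$ of order $n-1$, let $\widehat Q:=\operatorname{diag}(Q,1)$ and $Y:=Z_{\widehat Q}^{1/2}$. By Lemma 2.1 b),

$$\|R(x,y)Y\|_F^2=1-u^T\widehat Qv=\tfrac12\|x-Qy\|^2+o(\|(x,y)\|^2).$$

In particular $R(0,0)Y=0$. Comparison with (9) shows that $G_Y^TG_Y=I$ and $H_Y=G_YQ$. So $\mathcal G$ is a factor space.

For arbitrary admissible $Y$, (9) gives

$$(G_Y^TG_Y,H_Y^TH_Y)=(\nabla^2_{xx}f_Y,\nabla^2_{yy}f_Y)(0,0).$$

The function $f_Y$ is a linear combination of $1$, the products $u_iv_j$, and the $d$ components of $z$. The pair of Hessians above vanishes for $1$ and for every $u_iv_j$ except $u_nv_n$, for which it equals $(-I,-I)$. Therefore $\dim\mathcal U(\mathcal G)\le d+1$. □

**Theorem 4.2.** *Let $m\ge n\ge2$. Every $(N,d)$-lift of the nuclear norm ball in $\mathbb R^{n\times m}$ satisfies*

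$$d\ge\frac{n(n+1)}2-2n\log_2(2nN^2).$$

*Proof.* By Proposition 4.1 and Theorem 3.4 with $\mu=1$,

$$d\ge\tau(n-1)-(n-1)\big(1+2\log_2((n-1)N^2)\big)\ge\tau(n)-2n-2n\log_2(nN^2).\qquad\square$$

We now show that some variables can be removed from (1). Like the description without auxiliary variables in [11], our construction rests on Clifford multiplication. We use only three consecutive degrees of the exterior algebra.

Let $1\le r\le n/2$, and give $\Lambda^j:=\Lambda^j(\mathbb R^m)$ its standard inner product. Write $\iota_x$ for the adjoint of exterior multiplication by $x\in\mathbb R^m$. Then

$$\|\iota_x\xi\|^2+\|x\wedge\xi\|^2=\|x\|^2\|\xi\|^2.\tag{10}$$

Let $x_1,\dots,x_n$ be the rows of $X$. For $\xi\in\Lambda^r$, let $X_1(\xi)$ be the matrix with rows $\iota_{x_i}\xi$ for $i\le r$, and let $X_2(\xi)$ be the matrix with rows $x_i\wedge\xi$ for $i>r$.

**Theorem 4.3.** *For $m\ge n$ and $1\le r\le n/2$,*

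$$\|X\|_*=\min_{V_1\in\mathbb S^r,\ V_2\in\mathbb S^{n-r}}\ \tfrac12(\operatorname{tr}V_1+\operatorname{tr}V_2)+\sup_{\xi\in\Lambda^r,\ \|\xi\|=1}\big[\gamma(X_1(\xi),V_1)+\gamma(X_2(\xi),V_2)\big].\tag{11}$$

*Consequently, $\mathbb B$ has a lift with $d=\tau(n)-r(n-r)$ and*

$$N=\binom mr+r\binom m{r-1}+(n-r)\binom m{r+1}\le(n+1)\left(\frac{em}{r+1}\right)^{r+1}.\tag{12}$$

*Proof.* For a unit $\xi$, the map $H_\xi x:=(\iota_x\xi,\,x\wedge\xi)$ embeds $\mathbb R^m$ isometrically in $\Lambda^{r-1}\oplus\Lambda^{r+1}$, by (10). The diagonal blocks of $XH_\xi^T$ are $X_1(\xi)$ and $X_2(\xi)$. Hence the bracket in (11) equals

$$\sup_{Y=\operatorname{diag}(Y_1,Y_2)}\left\{\langle XH_\xi^T,Y\rangle-\tfrac12\langle V,YY^T\rangle\right\},\tag{13}$$

where $V$ is *any* symmetric matrix with diagonal blocks $V_1$ and $V_2$.

Take $V=(XX^T)^{1/2}$. Dropping the restriction on $Y$ bounds (13) by $\gamma(XH_\xi^T,V)=\frac12\operatorname{tr}V$. So the objective in (11) is at most $\operatorname{tr}V=\|X\|_*$ at the diagonal blocks of this $V$.

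Conversely, let $V_1,V_2$ be arbitrary. Choose $Q\in\mathbb R^{n\times m}$ with orthonormal rows $q_i$ and $\langle X,Q\rangle=\|X\|_*$, and set $\xi:=q_1\wedge\dots\wedge q_r$. Then $q_i\wedge\xi=0$ for $i\le r$ and $\iota_{q_i}\xi=0$ for $i>r$. So $Y:=QH_\xi^T$ is block diagonal, and $YY^T=I$. Thus (13) is at least $\|X\|_*-\frac12(\operatorname{tr}V_1+\operatorname{tr}V_2)$. This proves (11).

By homogeneity and continuity, the objective in (11) is at most $1$ exactly when the quadratic form

$$(\xi,Y_1,Y_2)\mapsto\Big(1-\tfrac12\operatorname{tr}V_1-\tfrac12\operatorname{tr}V_2\Big)\|\xi\|^2+\sum_{j=1}^2\Big(\tfrac12\langle V_j,Y_jY_j^T\rangle-\langle X_j(\xi),Y_j\rangle\Big)$$

is positive semidefinite. Its matrix is affine in $(X,V_1,V_2)$ and has the size stated in (12). □

**Corollary 4.4.** *Let $m=n$.*

a) *Let $d(n,N)$ be the least number of auxiliary variables in a lift of $\mathbb B$ of size at most $N$. There are absolute constants $c,C>0$ such that, for $n^4\le N\le2^n$,*

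$$c\,\frac{n\log N}{\log n}\le\tau(n)-d(n,N)\le C\,n\log N.$$

b) *Fix $0<\varepsilon<1/4$, and let $N_\varepsilon(n)$ be the least size of a lift of $\mathbb B$ with $d\le(\frac12-\varepsilon)n^2$. As $n\to\infty$,*

$$\frac\varepsilon4-o(1)\le\frac{\log_2N_\varepsilon(n)}n\le2\varepsilon\log_2\frac e{2\varepsilon}+o(1).$$

*Proof.* The right inequality in a) and the left one in b) follow from Theorem 4.2. For the rest of a), take the largest $r\le n/2$ for which the right side of (12) is at most $N$. The assumptions give $r\ge1$ and $r=\Omega(\log N/\log n)$, while $r(n-r)\ge rn/2$. For the rest of b), take $r=\lceil2\varepsilon n\rceil+1$. □

## 5 Applications and extensions

### 5.1 Formulas built from matrix support functionals

**Corollary 5.1.** *Let $m\ge n\ge2$. Suppose that, for all $X\in\mathbb R^{n\times m}$,*

$$\|X\|_*=\inf_{z\in\mathbb R^d}\Big\{\ell(X,z)+\sum_{j=1}^J\sigma_{\mathcal D(A_j,B_j)}\big(T_j(X,z)\big)\Big\},$$

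*where $\ell$ and the $T_j$ are affine and $\operatorname{rge}B_j\subset\operatorname{rge}A_j$. Let $s$ be the sum of the dimensions of the affine spaces $\{Y\mid A_jY=B_j\}$. Then*

$$d\ge\tau(n)-2n\log_2\big(2n(s+1)^2\big).$$

*Proof.* Parametrize the product of these affine spaces by $w\in\mathbb R^s$. The expression in braces is the supremum over $w$ of a quadratic polynomial $q_{X,z}(w)$ whose coefficients are affine in $(X,z)$. It is at most $1$ exactly when the homogenization of $1-q_{X,z}$ is positive semidefinite. This is a matrix inequality $L(X,z)\succeq0$ of size $s+1$, with $\operatorname{int}\mathbb B\subset C_L\subset\mathbb B$. Apply Theorem 4.2. □

In (1) we have $s=nm$ and $d=\tau(n)$.

**Remark 5.2.** The more general optimal value in [1, Theorem 5.7] is $\langle X,A^\dagger B\rangle+\|PP^TX\|_*$, where the $k$ columns of $P$ form an orthonormal basis of $\ker A$. At $X=PX'$ it equals $\|X'\|_*$. For $2\le k\le m$, Corollary 5.1 therefore applies to this function with $k$ in place of $n$.

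### 5.2 Approximate representations

The proof of Theorem 4.2 depends on exactness. A separate argument shows that, at polynomial size, nearly quadratically many variables are needed even for a constant-factor approximation. It combines averaging over the auxiliary variables with the classical type 2 obstruction to embedding $\ell_1$ in a space of small matrices under the operator norm.

We use two standard inequalities.

- For symmetric matrices $A_1,\dots,A_\ell$ of order at most $N$ and operator norm at most $a$, and independent uniform signs $\epsilon_i$, one has $\mathbb E\,\lambda_{\max}(\sum_i\epsilon_iA_i)\le a\sqrt{2\ell\ln N}$ [13, Theorem 4.6.1].
- A $1$-Lipschitz function on the unit sphere of $\mathbb R^q$ exceeds its mean by more than $t$ with probability at most $e^{-(q-2)t^2/2}$ [8].

**Theorem 5.3.** *There is an absolute constant $c>0$ with the following property. Let $m\ge n\ge2$ and $\alpha\ge1$, and let $L:\mathbb R^{n\times m}\times\mathbb R^d\to\mathbb S^N$ be affine with $\mathbb B\subset\operatorname{cl}C_L\subset\alpha\mathbb B$. If $\alpha^2\ln N\le cn$, then*

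$$d\ge\frac{c\,n^2}{\alpha^2\ln N}.$$

*Proof.* We may assume $m=n$. Boundedness of $C_L$ forces $N\ge2$. Put

$$\ell:=\lfloor128\alpha^2\ln N\rfloor+1,\qquad k:=\lfloor n/(256\ell)\rfloor.$$

For small $c$ we have $k\ge1$. It suffices to show that $2^{-d}\le e^{-(nk-2)/512}$. Suppose the contrary.

The set $\frac12\mathbb B$ lies in a polytope contained in $C_L$. So it lies in the projection of a compact convex set $S\subset\{L\succeq0\}$. Give $S_0:=\{z\mid(0,z)\in S\}$ the uniform probability measure relative to its affine hull.

For $P$ in the unit sphere of $\mathbb R^{n\times k}$, put $X_P:=\frac12PP^T$. Say that $\bar z\in S_0$ *covers* $P$ if there are $z^\pm$ with

$$(\pm X_P,z^\pm)\in S\qquad\text{and}\qquad\bar z\in\tfrac14(z^++z^-)+\tfrac12S_0.$$

This is a closed relation, and each $P$ is covered by a set of measure at least $2^{-d}$. By Fubini's theorem, some $\bar z$ covers a subset $\Sigma$ of the sphere of measure at least $2^{-d}$.

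Put $\bar L:=L(0,\bar z)$. For $P\in\Sigma$ we have $0\preceq L(\pm X_P,z^\pm)\preceq4\bar L$. Therefore

$$A_P:=\tfrac12\big(L(X_P,z^+)-L(-X_P,z^-)\big)\quad\text{satisfies}\quad-2\bar L\preceq A_P\preceq2\bar L.\tag{14}$$

Choose $P_1,\dots,P_\ell\in\Sigma$ in succession, as follows. Let $\Pi_i$ be the orthogonal projection onto $\sum_{j<i}\operatorname{rge}P_j$. Its rank is at most $n/256$, so $\|\Pi_iP\|_F$ has mean at most $1/16$ on the sphere. By concentration and our supposition, some $P_i\in\Sigma$ has $\|\Pi_iP_i\|_F\le1/8$.

The matrices $P_i':=(I-\Pi_i)P_i$ have mutually orthogonal ranges. Moreover, $\|P_iP_i^T-P_i'P_i'^T\|_*\le1/4$, and so $\|P_i'P_i'^T\|_*\ge3/4$. It follows that

$$\Big\|\sum_i\epsilon_iX_{P_i}\Big\|_*\ge\ell/4\qquad\text{for all signs }\epsilon_i.$$

Normalize (14) by $\bar L^{-1/2}$ on the range of $\bar L$, and apply the first inequality above. This gives signs with $\theta\bar L+\sum_i\epsilon_iA_{P_i}\succeq0$, where $\theta:=\sqrt{8\ell\ln N}$. Since $A_P$ is the linear part of $L$ evaluated at $(X_P,\frac12(z^+-z^-))$, we conclude that $\theta^{-1}\sum_i\epsilon_iX_{P_i}\in C_L$. Thus $\ell/4\le\alpha\theta$, that is, $\ell\le128\alpha^2\ln N$. This contradicts the choice of $\ell$. □

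**Remark 5.4.** For $N\ge nm+1$, the bound is sharp up to a factor $O(\ln N)$. Split the rows of $X$ into $s:=\min\{n,\lfloor\alpha^2\rfloor\}$ nearly equal blocks $X^{(i)}$. Then

$$\|X\|_*\le\sum_i\|X^{(i)}\|_*\le\sqrt s\,\|X\|_*,$$

where the second inequality holds because a stack of $s$ contractions has operator norm at most $\sqrt s$. Applying (1) to each block gives an $\alpha$-approximation of size $nm+1$ with $O(n+n^2/\alpha^2)$ variables.

## 6 Final Remarks

Among exact semidefinite representations of the nuclear norm of size $2^{o(n)}$, the matrix-fractional formula (1) uses the least possible number of auxiliary variables up to a factor $1+o(1)$. Formula (11) shows that it is not exactly minimal, even at polynomial size.

For square matrices, our bounds on the possible saving differ by a factor of order $\log n$. In particular, we do not decide whether a lift of polynomial size can save more than $O(n)$ variables. The lower bound (2) does not depend on $m$, and it may be possible to strengthen its error term for very wide matrices.
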